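\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\bn}[1]{\|#1\|_{\oplus}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\unc}{unc}

\title{A Dimension-Free Threshold for Gibbs Sampling\\ in Bayesian Linear Regression and Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gibbs sampler is a standard tool for Bayesian linear regression with a product prior and for Ising models. In both cases the target is a product measure reweighted by $\exp(-\frac12\|y-X\theta\|^2)$, and the usual guarantees require the operator norm of $X$ to be small. We show that this norm matters only through its logarithm. If the columns of $X$ have squared norm at most $\delta$ and $\|X\|^2\le\Lambda$, then the Gibbs sampler mixes rapidly whenever $\delta\log(2+\Lambda)$ is below a universal constant, for all priors on $[-1,1]$, all data and all dimensions. For every large $\Lambda$, sampling is NP-hard once the same product exceeds another universal constant.
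\end{abstract}

\section{Introduction}

Let $X$ be a $d\times n$ matrix with columns $x_1,\ldots,x_n$, let $y\in\R^d$, and let $\mu_1,\ldots,\mu_n$ be probability measures on $[-1,1]$. We wish to sample from
\begin{equation}\label{eq:model}
\nu(d\theta)\ \propto\ \exp\Big(-\frac12\|y-X\theta\|^2\Big)\prod_{j=1}^n\mu_j(d\theta_j).
\end{equation}
This is the posterior of a linear regression with unit noise and independent coefficients. The priors may be discrete, multimodal or of spike-and-slab type, so $\nu$ need not be log-concave. Ising models, or Boltzmann machines, also have this form. Indeed, let $J$ be symmetric with zero diagonal and consider
\begin{equation}\label{eq:ising}
\nu(\theta)\ \propto\ \exp\Big(\frac12\theta^\top J\theta+h^\top\theta\Big),\qquad\theta\in\{\pm1\}^n .
\end{equation}
Then \eqref{eq:model} holds with $X^\top X=\lambda_{\max}(J)I-J$, with the field $h$ placed in the priors.

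A well-known sufficient condition for efficient sampling is $\|X\|^2<1$, where $\|\cdot\|$ is the operator norm. For \eqref{eq:ising} it reads $\lambda_{\max}(J)-\lambda_{\min}(J)<1$. The condition is free of the dimension, but it penalizes every strongly observed direction. In regression it fails when many weak features are correlated. In Ising models it treats a negative eigenvalue like a positive one, although the former only multiplies the density by a log-concave factor.

One may hope to replace it by a condition on the individual columns, since a Gibbs update moves $X\theta$ along a single column. We therefore work with two parameters,
\begin{equation}\label{eq:params}
\max_j\|x_j\|^2\le\delta\qquad\text{and}\qquad\|X\|^2\le\Lambda ,
\end{equation}
and ask for which pairs $(\delta,\Lambda)$ sampling is tractable in every dimension. For Ising models, this asks how negative the smallest eigenvalue of $J$ may be, given the largest one. We answer the question up to a constant factor in $\delta$.

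\begin{definition}
The \emph{relaxation time} of the Gibbs sampler is the smallest $t_{\rm rel}$ such that, for all $f\in L^2(\nu)$,
\[
\Var f\le\frac{t_{\rm rel}}{n}\sum_{j=1}^n\E\Var(f\mid\theta_{-j}).
\]
The \emph{mixing time} $t_{\rm mix}(\eps)$ is the number of updates needed to come within total variation distance $\eps$ of $\nu$ from the worst starting point.
\end{definition}

With universal constants $c,C>0$ and $\eta=C\delta^{1/4}$, we prove the following.
\begin{itemize}
\item If $\delta\log(2+\Lambda)\le c$, then $t_{\rm rel}\le2n(2+\Lambda)^{2\eta}$ and $t_{\rm mix}(\eps)=O(n^{1+2\eta}\log(n/\eps))$.
\item If $\Lambda\ge C$ and $\delta\log\Lambda\ge C$, then approximate sampling is NP-hard, and the Gibbs sampler can need $e^{\Omega(n)}$ updates.
\item In the tractable regime, the correlation matrix of an Ising model agrees with the linear response formula up to $\eta$ in operator norm (Section~\ref{sec:cov}).
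\end{itemize}

\section{Related Work}

The spectral width condition $\lambda_{\max}(J)-\lambda_{\min}(J)<1$ goes back to \cite{BB19}. It was shown to give a spectral gap for the Gibbs sampler in \cite{EKZ22}, and $O(n\log n)$ mixing in \cite{AJKPV22,CE22}. The underlying decomposition into product measures was applied to sparse regression with random designs in \cite{MW24}. As a condition on the width alone it cannot be relaxed \cite{GKK24}, so further progress has to treat the two ends of the spectrum differently.

Several papers do so for a few negative eigenvalues. The algorithm of \cite{KLR22} allows a negative part $-X^\top X$, at a cost exponential in its trace. That paper also proves NP-hardness for one negative eigenvalue with very large entries. A negative spike in the all-ones direction was handled in \cite{AKV24} by a modified chain, and the behavior of the Gibbs sampler was raised there as a question. It was answered in \cite{MS25}, where $O(n\log n)$ mixing and a covariance approximation are proved for any $X^\top X$ of rank one with $\delta\le n^{-\Omega(1)}$. The rates in \cite{MS25} are sharper than ours. We allow arbitrary rank, general bounded priors, and values of $\delta$ that do not decrease with $n$.

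The closest result without a rank restriction is the recent criterion of \cite{GSZ26}. It gives a spectral gap for \eqref{eq:ising} when the matrix $(\tanh J_{ij})$ has largest eigenvalue below one. Under \eqref{eq:params} with $\delta\le1$, this eigenvalue is at most $\delta+O(\delta^2\Lambda)$, by expanding $\tanh$ in Schur powers. The order $\delta^2\Lambda$ is attained already for $d=1$, with half of the columns equal to $\sqrt\delta$ and half equal to $\sqrt\delta/2$. Thus, in terms of $(\delta,\Lambda)$, that criterion reaches $\Lambda$ of order $\delta^{-2}$, whereas ours reaches $e^{c/\delta}$. For particular matrices, such as those of unweighted graphs, it can apply when ours does not.

The table compares the ranges covered, with constants omitted.
\begin{center}
\begin{tabular}{l|c|c}\hline
Result & rank of $X$ & condition for polynomial time\\ \hline
Spectral width \cite{EKZ22,AJKPV22} & any & $\Lambda<1$\\
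Importance sampling \cite{KLR22} & any & $\mathrm{tr}(X^\top X)\lesssim\log n$\\
Gaussian approximation \cite{MS25} & one & $\delta\le n^{-\Omega(1)}$\\
Entrywise $\tanh$ \cite{GSZ26} & any & $\delta+\delta^2\Lambda\lesssim1$\\
This paper & any & $\delta\log(2+\Lambda)\lesssim1$ (tight)\\ \hline
\end{tabular}
\end{center}

Our proofs use the partition theorem of \cite{MSS15}, the trickle-down argument of \cite{Opp18}, stochastic localization \cite{Eld13}, duplicate variables as in \cite{Leb74}, and the local-to-global method of \cite{AL20,ALO20,AJKPV22}. The new ingredient is Lemma~\ref{lem:key}, together with the induction on the norm that it makes possible.

\section{Basic Results}

We study the usual random-scan sampler.
\begin{center}
\fbox{\begin{minipage}{0.75\linewidth}
\begin{center}\textbf{\texttt{Procedure Gibbs}}$(\theta)$\end{center}
\textbf{Repeat} $T$ times:\\
\hspace*{1.5em}Draw $j$ uniformly from $\{1,\ldots,n\}$\\
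\hspace*{1.5em}Set $r=y-\sum_{i\ne j}\theta_ix_i$\\
\hspace*{1.5em}Draw $\theta_j$ from the law proportional to $\exp(-\frac12\|r-ax_j\|^2)\,\mu_j(da)$\\
\textbf{Return} $\theta$
\end{minipage}}
\end{center}
All positive results are stated for \eqref{eq:model} under \eqref{eq:params} and the assumption
\begin{equation}\label{eq:cond}
\delta\log(2+\Lambda)\le c .
\end{equation}
We write $\eta=C\delta^{1/4}$. Here $C$ is a large universal constant, and $c$ is a universal constant small enough that, among other things, $\eta\le1/2$.

\begin{theorem}\label{thm:gap}
Under \eqref{eq:cond}, Procedure Gibbs has $t_{\rm rel}\le2n(2+\Lambda)^{2\eta}$.
\end{theorem}

\begin{remark}
Testing with a nonconstant coordinate shows that $t_{\rm rel}\ge n$. The factor $(2+\Lambda)^{2\eta}$ does not depend on $n$ or $d$, and by \eqref{eq:cond} it is at most $\exp(O(\log^{3/4}(2+\Lambda)))$.
\end{remark}

\begin{theorem}\label{thm:mix}
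Under \eqref{eq:cond}, each update of Procedure Gibbs multiplies the relative entropy with respect to $\nu$ by at most $1-n^{-1}(en)^{-2\eta}$. Moreover, for $\eps\le1/2$,
\[
t_{\rm mix}(\eps)=O\big(n^{1+2\eta}\log(n/\eps)\big).
\]
\end{theorem}

\begin{remark}
For \eqref{eq:ising} we may take $\delta=\lambda_{\max}(J)$ and $\Lambda=\lambda_{\max}(J)-\lambda_{\min}(J)$. Hence both theorems apply, for every field $h$, when
\[
\lambda_{\max}(J)\,\log\big(2+|\lambda_{\min}(J)|\big)\le c/2 .
\]
\end{remark}

\begin{remark}
We do not know whether the factors $(2+\Lambda)^{2\eta}$ and $n^{2\eta}$ can be removed throughout the range \eqref{eq:cond}. We have not optimized the exponent $1/4$ in $\eta$.
\end{remark}

\section{Hardness Above the Threshold}

A large $\Lambda$ only makes the likelihood more concave, so one might expect the logarithm in \eqref{eq:cond} to be an artifact. It is necessary. A sum of many equal columns with random signs lies on a lattice, and Gaussian noise hides the lattice only up to a ripple of size $e^{-\Theta(1/\delta)}$. The same effect underlies the smoothing parameter of \cite{MR07}. A design of norm $e^{O(1/\delta)}$ can amplify the ripple.

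\begin{theorem}\label{thm:hard}
There is a universal $C'$ such that the following holds for all fixed $\Lambda\ge C'$ and $\delta\ge C'/\log\Lambda$. Consider the models \eqref{eq:model} that satisfy \eqref{eq:params}, with $y=0$, uniform priors on $\{\pm1\}$, and $X^\top X$ given as a rational matrix.
\begin{enumerate}
\item Unless ${\rm NP}={\rm RP}$, no polynomial-time algorithm samples from all these models within total variation distance $1/4$.
\item For infinitely many $n$, one of these models has $t_{\rm mix}(1/4)\ge e^{\Omega(n)}$, where the implicit constant depends on $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{remark}
These are Ising models with $J=\mathrm{diag}(X^\top X)-X^\top X$, whose spectrum lies in $[-\Lambda,\delta]$. Thus, for Ising models with smallest eigenvalue at least $-\Lambda$, the threshold for the largest eigenvalue is $\Theta(1/\log\Lambda)$. The exact constant remains open.
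\end{remark}

\section{Refined Analysis of the Covariance}\label{sec:cov}

The mixing bounds come from a description of the correlations under $\nu$.

\begin{theorem}\label{thm:cov}
Assume \eqref{eq:cond}.
\begin{enumerate}
\item For all square-integrable $f_1,\ldots,f_n$,
\[
\Var\Big(\sum_jf_j(\theta_j)\Big)\le(1+\eta)\sum_j\Var f_j(\theta_j).
\]
\item The coordinates can be partitioned into at most $(2+\Lambda)/\delta$ blocks $b$ whose submatrices satisfy $\|X_b\|^2\le4\delta$. For every such partition and all square-integrable $f_b$,
\[
\Var\Big(\sum_bf_b(\theta_b)\Big)\le(1+\eta)\sum_b\Var f_b(\theta_b).
\]
\item If every prior has support $\{\pm1\}$, then the correlation matrix $\Gamma$ of $\theta$ and the diagonal matrix $D$ of its variances satisfy
\[
\big\|(I+D^{1/2}X^\top XD^{1/2})\,\Gamma-I\big\|\le\eta .
\]
\end{enumerate}
\end{theorem}

The third part implies that $\Gamma$ is within $\eta$ of $(I+D^{1/2}X^\top XD^{1/2})^{-1}$. This is the linear response approximation used to train Boltzmann machines \cite{KR98}, evaluated at the true marginals. The first part lets us add a positive interaction of norm almost one, as is done in the rank-one setting of \cite{MS25}.

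\begin{corollary}\label{cor:pos}
Assume \eqref{eq:cond}, and let $A\succeq0$ satisfy $a:=(1+\eta)\|A\|<1$. The Gibbs sampler for the measure proportional to $e^{\theta^\top A\theta/2}\nu(d\theta)$ has $t_{\rm rel}\le2n(2+\Lambda)^{2\eta}/(1-a)$.
\end{corollary}

\section{Examples}

\subsection*{Locally correlated features}
Suppose that each column is orthogonal to all but $B$ columns, as when $X^\top X$ is banded. The nonzero correlations may have any sign and size. We may take $\Lambda=\delta B$, so \eqref{eq:cond} holds when $\delta\le c/\log(2+B)$, whatever the number of features. For this class, the spectral width condition requires $\delta\lesssim1/B$, and the criterion of \cite{GSZ26} requires $\delta\lesssim B^{-1/3}$.

\subsection*{Many negative outliers}
Consider an Ising interaction $A-\sum_{l=1}^r\beta_lu_lu_l^\top$, where $0\preceq A\preceq I/2$, $0\le\beta_l\le\Lambda$, and the $u_l$ are orthonormal with $\|u_l\|_\infty^2\le\omega/n$. We may take $\delta=\omega r\Lambda/n$, so Corollary~\ref{cor:pos} applies when
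\[
r\le\frac{c\,n}{\omega\Lambda\log(2+\Lambda)} .
\]
For fixed $\omega$ and $\Lambda$, a constant fraction of the eigenvalues may be outliers, and the relaxation time is still $O(n)$.

\section{Proofs}

The factor $e^{y^\top X\theta}$ can be absorbed into the priors, so we take $y=0$. Conditioning on some coordinates gives a model of the same form on the others. We write $u\cdot v$ for $u^\top v$, and $O(\cdot)$ hides only universal constants. We use two published facts.
\begin{description}
\item[(F1)] \cite{BGL14} If a density $e^{-V}$ has $\nabla^2V\succeq qI$ with $q>0$, then $\Var g\le\E\|\nabla g\|^2/q$. Moreover, $\E e^{g-\E g}\le e^{\ell^2/(2q)}$ for every $\ell$-Lipschitz $g$.
\item[(F2)] \cite[Corollary 1.5]{MSS15} If $\sum_ju_ju_j^\top=I$ and $\|u_j\|^2\le\alpha$, then for every $k$ the vectors can be partitioned into $k$ sets, each with $\|\sum u_ju_j^\top\|\le(k^{-1/2}+\alpha^{1/2})^2$. By adding short vectors, the same holds when $\sum_ju_ju_j^\top\preceq I$.
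\end{description}

The main task is Theorem~\ref{thm:cov}. We rescale so that the columns have norm at most one and the noise variance $\gamma$ is of order $1/\delta$. By (F2), the columns split into about $\Lambda/\delta$ blocks of bounded norm. We then follow three covariance inequalities as the number of blocks grows. Lemma~\ref{lem:extend} shows that adding one percent more blocks increases their constants by a bounded amount. Lemma~\ref{lem:key} shows that adding a \emph{constant} to $\gamma$ restores them. Alternating the two lemmas handles $k$ blocks with $\gamma=O(\log k)$.

\subsection{Proof of Theorem~\ref{thm:cov}}

We begin with three elementary lemmas. The first two follow the decomposition argument of \cite{BB19}.

\begin{lemma}\label{lem:channel}
Let $(\theta,z)$ have law proportional to $\pi(d\theta)\,e^{z\cdot T(\theta)-Q(z)}dz$, where $T$ is bounded and $\nabla^2Q\succeq qI$ with $q>0$. Suppose that $\Cov(T\mid z)\preceq aqI$ for all $z$, where $a<1$. Then, for all $f(\theta)$ and $g(z)$,
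\[
\Var\E[f\mid z]\le a\Var f,\qquad\Var\E[g\mid\theta]\le a\Var g .
\]
\end{lemma}
\begin{proof}
The negative log-density of $z$ has Hessian $\nabla^2Q-\Cov(T\mid z)\succeq(1-a)qI$. Also
\[
\|\nabla\E[f\mid z]\|^2=\|\Cov(f,T\mid z)\|^2\le aq\Var(f\mid z).
\]
By (F1), $\Var\E[f\mid z]\le\frac a{1-a}\E\Var(f\mid z)$, which rearranges to the first claim. The second follows because the two conditional expectations are adjoint on centered functions.
\end{proof}

\begin{lemma}\label{lem:weak}
If $\|X\|^2\le\lambda<1$ in \eqref{eq:model}, then $(1-\lambda)\Var f\le\sum_j\E\Var(f\mid\theta_{-j})$.
\end{lemma}
\begin{proof}
Let $A=\lambda I-X^\top X$, and let $z$ be $A^{1/2}\theta$ plus an independent standard Gaussian vector. Given $z$, the coordinates of $\theta$ are independent, so $\Cov(A^{1/2}\theta\mid z)\preceq\lambda I$. By Lemma~\ref{lem:channel} and the Efron--Stein inequality,
\[
(1-\lambda)\Var f\le\E\Var(f\mid z)\le\sum_j\E\Var(f\mid\theta_{-j},z)\le\sum_j\E\Var(f\mid\theta_{-j}).
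\]
\end{proof}

\begin{lemma}\label{lem:weights}
Let $\sigma\in\{0,1\}$ have variance $D>0$. Let an observation $O$ have positive densities $P_0,P_1$ given $\sigma=0,1$, and set
\[
D'=\Var(\sigma\mid O),\qquad\chi=\max\Big\{\int P_0^2/P_1,\ \int P_1^2/P_0\Big\}.
\]
Then $\E D'\ge D/\chi$, and $D(\E a)^2\le\chi\,\E[D'a^2]$ for every $a(O)$.
\end{lemma}
\begin{proof}
The density $P$ of $O$ is a mixture of $P_0$ and $P_1$, and $D'=DP_0P_1/P^2$. Convexity of the cube gives $D\,\E[1/D']=\int P^3/(P_0P_1)\le\chi$. Both claims follow by Cauchy--Schwarz.
\end{proof}

We next define the class of measures on which the induction runs. A \emph{binary model} with variance $\gamma$ is a law on $\{0,1\}^n$ proportional to
\[
\exp\Big(h\cdot\sigma-\frac{\|S\|^2}{2\gamma}\Big),\qquad S=X\sigma ,
\]
together with a partition of the coordinates into nonempty blocks. We require $\|x_j\|\le1$ for all $j$ and $\|X_b\|^2\le4$ for all blocks $b$. The field $h\in\R^n$ and the dimensions are arbitrary. Conditioning on some spins gives a binary model with the same variance and no more blocks. For a set $J$ of coordinates, we write $S_J=\sum_{j\in J}\sigma_jx_j$.

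A function $f=\sum_bf_b(\sigma_b)$ is called \emph{additive}, and is considered modulo constants. For additive $f,g$ and $u\in\R^d$, define
\begin{gather*}
\langle f,g\rangle_\oplus=\sum_b\Cov(f_b,g_b),\qquad\bn f^2=\langle f,f\rangle_\oplus,\qquad\zeta(f)=\frac{\Cov(f,S)}\gamma\in\R^d,\\
D_j=\Var\sigma_j,\qquad|u|_D^2=\sum_jD_j(x_j\cdot u)^2 .
\end{gather*}
For any square-integrable random variable $g$, let $\widehat g=\sum_b\E[g\mid\sigma_b]$. Then $\langle f,\widehat g\rangle_\oplus=\Cov(f,g)$ for additive $f$. By the law of total variance, conditioning does not increase $\bn f^2$ or $D_j$ in expectation.

\begin{definition}
For $K\ge1$, property $\cP(k,\gamma,K)$ says that every binary model with at most $k$ blocks and variance at least $\gamma$ satisfies, for all additive $f$ and all $v\in\R^n$,
\[
{\rm(i)}\ \Var f\le K\bn f^2,\qquad
{\rm(ii)}\ |\zeta(f)|_D\le K\bn f,\qquad
{\rm(iii)}\ \Var(v\cdot\sigma)\le K\sum_jD_jv_j^2 .
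\]
\end{definition}

\begin{lemma}\label{lem:basic}
Consider a binary model with variance $\gamma$.
\begin{enumerate}
\item[(a)] Under {\rm(i)}, $\bn{\widehat g}^2\le K\Var g$ for all $g$, and so $\bn{\widehat f}\le K\bn f$ for additive $f$.
\item[(b)] Under {\rm(ii)} and {\rm(iii)}, $\Cov(S)\preceq K^2\gamma I$.
\item[(c)] Suppose that {\rm(ii)} and {\rm(iii)} hold, for every field, in the model with coordinate $j$ deleted. Then the observation $O=\sigma_{-j}$ of $\sigma_j$ has $\chi\le e^{K^2/\gamma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), $\bn{\widehat g}^2=\Cov(\widehat g,g)\le\sqrt K\,\bn{\widehat g}\sqrt{\Var g}$.

For (b), applying (iii) to each block gives
\begin{equation}\label{eq:lin}
\bn{u\cdot S}\le\sqrt K\,|u|_D .
\end{equation}
If $\Cov(S)u=\lambda\gamma u$ with $u\neq0$ and $\lambda>0$, then $|u|_D>0$ and $\lambda|u|_D=|\zeta(u\cdot S)|_D\le K^{3/2}|u|_D$.

For (c), let $\varphi(t)=\log\E[e^{-tx_j\cdot S/\gamma}\mid\sigma_j=0]$. By (b), $\varphi''\le K^2/\gamma$. The two integrals defining $\chi$ are the exponentials of $\varphi(2)-2\varphi(1)+\varphi(0)$ and $\varphi(1)-2\varphi(0)+\varphi(-1)$.
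\end{proof}

The next lemma is the heart of the proof. We split off a part $G$ of the Gaussian noise. Flipping spin $j$ acts on the other blocks exactly as translating $G$ by $x_j$ does, and such a translation barely changes the law of $G$. The same $G$ serves all the spins, so its variance need not grow with $n$ or $k$.

\begin{lemma}\label{lem:key}
There are universal $\eps_0,C_1>0$ with the following property. Suppose that $\cP(k,\gamma,100)$ holds, that $\Delta>0$, and that
\[
\eps:=\Big(\frac1\Delta+\frac\Delta\gamma\Big)^{1/2}\le\eps_0 .
\]
Then $\cP(k,\gamma+\Delta,1+C_1\eps)$ holds. Moreover, the correlation matrix $\Gamma$ of any binary model with at most $k$ blocks and variance $\gamma_1\ge\gamma+\Delta$ satisfies
\begin{equation}\label{eq:response}
\big\|(I+\gamma_1^{-1}D^{1/2}X^\top XD^{1/2})\,\Gamma-I\big\|\le C_1\eps .
\end{equation}
\end{lemma}
\begin{proof}
Put $K=100$ and take $\eps_0$ sufficiently small. Increasing $\gamma$ if necessary, we may assume that $\gamma_1=\gamma+\Delta$. Let $(\sigma,G)$ have joint density proportional to
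\[
\exp\Big(h\cdot\sigma-\frac{\|G\|^2}{2\Delta}-\frac{\|S+G\|^2}{2\gamma}\Big).
\]
The marginal of $\sigma$ is the given model. Given $G$, it is a binary model with variance $\gamma$, whose quantities we mark with primes. Fix an additive $f$ with $\bn f=1$, and write
\[
\zeta=\zeta(f),\qquad\zeta'=\Cov(f,S\mid G)/\gamma,\qquad\bar\zeta=\E\zeta' .
\]

\medskip\noindent\emph{Step 1: the law of $G$.}
For a set $J$ of coordinates, let
\[
W_J(U)=-\log\sum_{\sigma_{J^c}}\exp\Big(h_{J^c}\cdot\sigma_{J^c}-\frac{\|U+S_{J^c}\|^2}{2\gamma}\Big).
\]
Its Hessian is $I/\gamma-\Cov(S_{J^c})/\gamma^2$, with the covariance taken in a binary model of variance $\gamma$. By Lemma~\ref{lem:basic}(b), $\|\nabla^2W_J\|\le K^2/\gamma\le1/(2\Delta)$. The law $P$ of $G$ given $\sigma_J$ has potential
\[
\frac{\|G\|^2}{2\Delta}+W_J(S_J+G),
\]
whose Hessian therefore lies between $I/(2\Delta)$ and $3I/(2\Delta)$.

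Let $Q$ be obtained from $P$ by flipping at most one spin of $\sigma_J$ and then translating $G$ by a vector of norm at most one. Then $\log(Q/P)$ is $(2/\Delta)$-Lipschitz. By (F1), Jensen's inequality and Cauchy--Schwarz,
\begin{equation}\label{eq:shift}
\int Q^2/P\le e^{16/\Delta},\qquad(Qa-Pa)^2\le O(\eps^2)\,Pa^2\quad\text{for all }a(G),
\end{equation}
where $Pa$ denotes the integral of $a$ under $P$.

Lemma~\ref{lem:channel} applies to $(\sigma,G)$ with $T=-S/\gamma$, $q=1/\Delta$ and parameter $K^2\Delta/\gamma$. Hence
\begin{equation}\label{eq:corr}
\Var\E[g(\sigma)\mid G]\le O(\eps^2)\Var g,\qquad\Var\E[a(G)\mid\sigma]\le O(\eps^2)\Var a .
\end{equation}
The same argument proves \eqref{eq:corr} conditionally on the value of any one spin.

\medskip\noindent\emph{Step 2: a single block.}
Fix a block $b$ and let $U=S_b+G$. The pair $(\sigma_b,U)$ has density proportional to
\[
\exp\Big(h_b\cdot\sigma_b-\frac{\|U-S_b\|^2}{2\Delta}-W_b(U)\Big).
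\]
Lemma~\ref{lem:weak}, with $\lambda=4/\Delta\le1/2$, gives $\Cov(S_b\mid U)\preceq2I$. Lemma~\ref{lem:channel}, with $T=S_b/\Delta$ and $q=1/(2\Delta)$, then gives $\Var\E[g\mid U]\le(4/\Delta)\Var g$ for every $g(\sigma_b)$. Since $\sigma_b$ and $\sigma_{-b}$ are independent given $U$, the same bound holds for $\Var\E[g\mid\sigma_{-b}]$. Applying Lemma~\ref{lem:weak} conditionally on $\sigma_{-b}$, and then dropping that conditioning, we get
\begin{equation}\label{eq:poinc}
\Var g(\sigma_b)\le(1+O(\eps^2))\sum_{j\in b}\E\Var(g\mid\sigma_{b\setminus j}).
\end{equation}

We also need a lower bound for linear functions. Let $A=(4I-X_b^\top X_b)/\gamma_1$, and let $z$ be $A^{1/2}\sigma_b$ plus an independent standard Gaussian vector. Given $(\sigma_{-b},z)$, the spins of $b$ are independent. Hence
\[
\Var(v_b\cdot\sigma_b)\ge\sum_{j\in b}v_j^2\,\E\Var(\sigma_j\mid\sigma_{-j},z).
\]
Adding $z$ to the observation $\sigma_{-j}$ multiplies $\chi$ by $e^{A_{jj}}$. By Lemmas~\ref{lem:weights} and~\ref{lem:basic}(c), the $j$th expectation is at least $D_je^{-(K^2+4)/\gamma_1}$. Summing over blocks, and using \eqref{eq:poinc} for the upper bound, we obtain
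\begin{equation}\label{eq:twosided}
\bn{v\cdot\sigma}^2=(1\pm O(\eps^2))\sum_jD_jv_j^2\qquad\text{for all }v .
\end{equation}
In particular, $\bn{u\cdot S}=(1\pm O(\eps^2))|u|_D$.

\medskip\noindent\emph{Step 3: comparing $\zeta$ with $\bar\zeta$.}
Let $Z_t=tS+B_t$, where $B$ is an independent Brownian motion and $0\le t\le t_1=1/\gamma-1/\gamma_1$. The pair $(\sigma,Z_{t_1})$ has the law of $(\sigma,-G/\gamma)$. Given the path up to time $t$, the spins form a binary model with variance $\gamma_t=(t+1/\gamma_1)^{-1}\in[\gamma,\gamma_1]$. This model depends only on $Z_t$, and we index its quantities by $t$.

By It\^o's formula, $d\,\E_tg=\Cov_t(g,S)\cdot d\widetilde B_t$, where $\widetilde B$ is the innovation Brownian motion \cite{Eld13}. Therefore
\[
\Cov(f,S)=\E\Cov_{t_1}(f,S)+\int_0^{t_1}\E\big[\Cov_t(S)\Cov_t(f,S)\big]dt ,
\]
which in our notation reads
\begin{equation}\label{eq:riccati}
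\gamma_1\zeta=\gamma\bar\zeta+\int_0^{t_1}\gamma_t^2\,\E\big[\zeta_t\big(\zeta_t(f)\cdot S\big)\big]dt .
\end{equation}
Using (ii), then \eqref{eq:lin}, then (ii) again,
\[
\big|\zeta_t\big(\zeta_t(f)\cdot S\big)\big|_{D^t}\le K^{5/2}\|f\|_{\oplus,t}.
\]
By \eqref{eq:shift} with $J=\{j\}$, the observation $Z_{t_1}$ of $\sigma_j$ has $\chi\le2$. So does $Z_t$, by data processing. Lemma~\ref{lem:weights}, applied to each coordinate, gives $|\E u|_D^2\le2\,\E|u|_{D^t}^2$ for every vector $u(Z_t)$. Thus $|\bar\zeta|_D=O(1)$, and the integral in \eqref{eq:riccati} has seminorm $O(t_1\gamma_1^2)=O(\Delta)$. Dividing by $\gamma_1$ yields
\begin{equation}\label{eq:zeta}
|\zeta-\bar\zeta|_D=O(\eps^2).
\end{equation}

\medskip\noindent\emph{Step 4: the response to a block is almost linear.}
Define
\[
F(G)=\E[f\mid G],\qquad F_b(s,G)=\E[f\mid\sigma_b=s,G]-F(G).
\]
Then $\nabla F=-\zeta'$. Let $\nu_b$ be the law of $\sigma_b$ and $P_s$ the law of $G$ given $\sigma_b=s$. We show that the functions
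\[
r_b(s)=P_s[F_b(s,\cdot)]-f_b(s)+\bar\zeta\cdot X_bs
\]
have small total variance.

Fix $j\in b$ and $s$ with $s_j=0$, and let $s^+=s+e_j$. The conditional expectation $\E[f-f_b\mid\sigma_b,G]$ depends only on $S_b+G$. Therefore
\[
F(G)+F_b(s^+,G)-f_b(s^+)=F(G+x_j)+F_b(s,G+x_j)-f_b(s).
\]
Integrating against $P_{s^+}$ gives $r_b(s^+)-r_b(s)=\alpha_j(s)+\beta_j(s)$, where
\begin{align*}
\alpha_j(s)&=P_{s^+}[F_b(s,G+x_j)]-P_s[F_b(s,G)],\\
\beta_j(s)&=P_{s^+}[F(G+x_j)-F(G)]+\bar\zeta\cdot x_j .
\end{align*}
Put $w_j(s)=\min\{\nu_b(s),\nu_b(s^+)\}$. By \eqref{eq:poinc},
\begin{equation}\label{eq:varr}
\Var r_b\le4\sum_{j\in b}\ \sum_{s:s_j=0}w_j(s)\big(\alpha_j(s)^2+\beta_j(s)^2\big).
\end{equation}

Consider $\alpha_j(s)$. By the formula for the potential in Step 1, the law of $G+x_j$ under $P_{s^+}$ has density
\[
\rho_j=e^{x_j\cdot G/\Delta}\big/P_s\big[e^{x_j\cdot G/\Delta}\big]
\]
with respect to $P_s$. So $\alpha_j(s)=\Cov_{P_s}(F_b(s,\cdot),\rho_j)$. For coefficients $c_j$ indexed by $\{j\in b:s_j=0\}$, (F1), the bound $\|X_b\|^2\le4$ and \eqref{eq:shift} give
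\[
\Var_{P_s}\Big(\sum_jc_j\rho_j\Big)\le\frac2\Delta P_s\Big\|\sum_jc_j\rho_jx_j\Big\|^2\le\frac8\Delta\sum_jc_j^2P_s\rho_j^2\le O(\eps^2)\sum_jc_j^2 .
\]
Taking $c_j=\alpha_j(s)$ and applying Cauchy--Schwarz shows that $\sum_j\alpha_j(s)^2\le O(\eps^2)P_s[F_b(s,\cdot)^2]$. Hence the terms $\alpha_j$ contribute $O(\eps^2)\E F_b^2$ to \eqref{eq:varr}.

Now consider $\beta_j(s)$. Let $Q_s$ be the law of $G+\omega x_j$, where $G\sim P_{s^+}$ and $\omega$ is independent and uniform on $[0,1]$. With $a_j=x_j\cdot\zeta'$, we have $\beta_j(s)=\E a_j-Q_sa_j$. We claim that, for every $a(G)$ and each $i\in\{0,1\}$,
\begin{equation}\label{eq:claim}
\sum_{s:s_j=0}w_j(s)(Q_sa-\E a)^2\le O(\eps^2)\,\E\big[\mathbf 1\{\sigma_j=i\}\,a^2\big].
\end{equation}
To see this, write $s^i=s+ie_j$, bound $w_j(s)$ by $\nu_b(s^i)$, and decompose
\[
Q_sa-\E a=(Q_sa-P_{s^i}a)+\big(P_{s^i}a-\E[a\mid\sigma_j=i]\big)+\big(\E[a\mid\sigma_j=i]-\E a\big).
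\]
The square of the first term is $O(\eps^2)P_{s^i}a^2$, by \eqref{eq:shift} with $J=b$, averaged over $\omega$. The mean square of the second, given $\sigma_j=i$, is $O(\eps^2)\E[a^2\mid\sigma_j=i]$, by the conditional form of \eqref{eq:corr}. The square of the third has the same bound, by \eqref{eq:shift} with $J=\{j\}$. This proves \eqref{eq:claim}.

Let $p'=\Pr(\sigma_j=1\mid G)$ and split $a_j=(1-p')a_j+p'a_j$. Apply \eqref{eq:claim} to the first part with $i=1$ and to the second with $i=0$. Since $p'(1-p')^2+(1-p')p'^2=D_j'$, we get
\[
\sum_{s:s_j=0}w_j(s)\beta_j(s)^2\le O(\eps^2)\,\E[D_j'a_j^2].
\]
Now sum \eqref{eq:varr} over the blocks. By Lemma~\ref{lem:basic}(a) and (ii), both applied given $G$,
\begin{equation}\label{eq:rsmall}
\sum_b\Var r_b\le O(\eps^2)\,\E\Big[\sum_bF_b^2+|\zeta'|_{D'}^2\Big]=O(\eps^2).
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
By definition, $\E[f\mid\sigma_b]=\E[F\mid\sigma_b]+f_b-\bar\zeta\cdot S_b+r_b$. By Lemma~\ref{lem:basic}(a), \eqref{eq:corr} and (i), $\bn{\widehat F}^2\le K\Var F=O(\eps^2)$. Together with \eqref{eq:twosided}, \eqref{eq:zeta} and \eqref{eq:rsmall}, this gives
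\begin{equation}\label{eq:main}
\widehat f+\zeta\cdot S=f+R,\qquad\bn R=O(\eps).
\end{equation}
The two terms on the left have inner product $\Cov(\zeta\cdot S,f)=\gamma_1\|\zeta\|^2\ge0$. Therefore
\[
\bn{\widehat f}^2+\bn{\zeta\cdot S}^2\le1+O(\eps).
\]
Since $\Var f=\langle f,\widehat f\rangle_\oplus$, this proves (i) with constant $1+O(\eps)$. By \eqref{eq:twosided} it proves (ii). Finally, (iii) follows from (i) and \eqref{eq:twosided}.

For \eqref{eq:response}, use \eqref{eq:main} with $f$ proportional to $v\cdot\sigma$, and take the inner product with $w\cdot\sigma$. Write $\Sigma=\Cov(\sigma)$, so that $\zeta(v\cdot\sigma)=X\Sigma v/\gamma_1$. Polarizing \eqref{eq:twosided} and using (ii), we obtain
\[
\big|w^\top(\Sigma+\gamma_1^{-1}DX^\top X\Sigma-D)v\big|\le O(\eps)\,\|D^{1/2}w\|\,\|D^{1/2}v\| ,
\]
which is \eqref{eq:response}.
\end{proof}

The second lemma adds blocks without changing the variance. Its first part is the trickle-down argument of \cite{Opp18}.

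\begin{lemma}\label{lem:extend}
Let $k\ge100$, $\gamma\ge32$ and $k'=k+\lfloor k/100\rfloor$. Then $\cP(k,\gamma,2)$ implies $\cP(k',\gamma,4)$.
\end{lemma}
\begin{proof}
For a model with $m$ blocks and any $f$, the law of total variance gives
\begin{equation}\label{eq:ltv}
\Var f=\frac1m\sum_b\E\Var(f\mid\sigma_b)+\frac1m\bn{\widehat f}^2 .
\end{equation}

\noindent\emph{Inequality (i).}
Let $\lambda_m$ be the best constant in (i) over models with at most $m$ blocks and variance at least $\gamma$. Suppose that $k<m\le k'$ and $\lambda_{m-1}\le3$. In a model with $m$ blocks, the best constant $\lambda$ is the top eigenvalue of the self-adjoint map $f\mapsto\widehat f$. Applying \eqref{eq:ltv} to an eigenfunction gives $\lambda\le\lambda_{m-1}+\lambda^2/m$, which excludes $\lambda=4$. This exclusion persists as the variance is increased. Since $\lambda$ is continuous in the variance and tends to $1$ as the variance tends to infinity, we have $\lambda<4$. Hence $\lambda_m\le\lambda_{m-1}+16/m$. By induction, $\lambda_m\le2+16/100\le3$ for all $m\le k'$.

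\medskip\noindent\emph{Inequality (iii).}
By \eqref{eq:ltv} and Lemma~\ref{lem:basic}(a), passing from $m-1$ to $m$ blocks multiplies the best constant in (iii) by at most $(1-3/m)^{-1}$. The constant therefore stays below $2/(1-3/100)\le3$.

\medskip\noindent\emph{Inequality (ii).}
We use induction on the number of spins. Take a model with $m$ blocks, $k<m\le k'$. Let $\kappa<\infty$ be its best constant in (ii), and put $\kappa'=\max\{\kappa,4\}$. Fix $f$ with $\bn f=1$.

Reveal $\tau=m-k\le k/100$ blocks in a uniformly random order, independent of $\sigma$. Index by $t$ the conditional model after $t$ blocks, and write $z_t=\zeta_t(f)$. For an unrevealed block $b$, let $u_{t,b}=\zeta_t(\E_t[f\mid\sigma_b])$, and let $u_t=\sum_bu_{t,b}$. By the law of total covariance, if $b$ is the next block, then $z_t-u_{t,b}$ is the conditional mean of $z_{t+1}$.

Let $\E^b$ denote expectation given that $b$ is not among the $\tau$ revealed blocks. This event has probability $k/m$. Under it, each new block is uniform among the unrevealed blocks other than $b$. Hence, for every $b$,
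\begin{equation}\label{eq:telescope}
\zeta(f)=\E^bz_\tau+\sum_{t<\tau}\frac{\E^b[u_t-u_{t,b}]}{m-t-1}.
\end{equation}
Let $|u|_{t,b}^2=\sum_{j\in b}D_j^t(x_j\cdot u)^2$, which vanishes if $b$ has been revealed. By the induction hypothesis, Lemma~\ref{lem:basic}(c) and data processing, observing any set of spins other than $\sigma_j$ gives $\chi\le e^{16/32}\le2$. Apply Lemma~\ref{lem:weights} for each fixed order and then average over the order. For every vector $u$ determined at time $t$, this gives
\[
|\E^bu|_{0,b}^2\le2\,\E^b|u|_{t,b}^2\le\frac{2m}k\,\E|u|_{t,b}^2\le\frac94\,\E|u|_{t,b}^2 .
\]
The model at time $\tau$ has $k$ blocks, so $\E\sum_b|z_\tau|_{\tau,b}^2\le4$. At earlier times, (ii) holds with constant $\kappa'$ and (i) with constant $3$. By Lemma~\ref{lem:basic}(a), both $\E\sum_b|u_t|_{t,b}^2$ and $\E\sum_b|u_{t,b}|_{t,b}^2$ are at most $9\kappa'^2$. Applying the triangle inequality to \eqref{eq:telescope}, and using $m-t-1\ge k$, we get
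\[
|\zeta(f)|_D\le\frac32\Big(2+\frac\tau k\cdot6\kappa'\Big)\le3+0.09\,\kappa' .
\]
Thus $\kappa\le3+0.09\max\{\kappa,4\}$, which forces $\kappa\le4$.
\end{proof}

We can now run the induction and pass to general priors.

\medskip
\begin{proof}{\bf of Theorem~\ref{thm:cov}.}
First, $\cP(100,800,100)$ holds. Inequality (i) is Cauchy--Schwarz. Since $\|X\|^2\le400$, Lemma~\ref{lem:weak} gives (iii) with constant $2$, and hence $\Cov(S)\preceq800I$. Then $|\zeta(f)|_D^2\le400\|\zeta(f)\|^2\le\frac12\Var f$, which gives (ii).

Fix universal $\Delta_0$ and $\gamma_0\ge800$ such that Lemma~\ref{lem:key} applies with $C_1\eps\le1$ whenever $\Delta=\Delta_0$ and $\gamma\ge\gamma_0$. For $k\ge100$ and $\gamma\ge\gamma_0$, Lemmas~\ref{lem:key} and~\ref{lem:extend} give
\[
\cP(k,\gamma,100)\ \Longrightarrow\ \cP(k,\gamma+\Delta_0,2)\ \Longrightarrow\ \cP(k+\lfloor k/100\rfloor,\gamma+\Delta_0,100).
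\]
Thus $\cP(k,C_2\log(k+1),100)$ holds for all $k\ge1$, with $C_2$ universal. Apply Lemma~\ref{lem:key} once more, with $\Delta=\sqrt\gamma$ and starting variance $\gamma-\sqrt\gamma$. For a universal $C_3$, we obtain
\begin{equation}\label{eq:binary}
\gamma\ge C_3\log(k+1)\quad\Longrightarrow\quad\cP\big(k,\gamma,1+O(\gamma^{-1/4})\big),
\end{equation}
and in this range \eqref{eq:response} holds with error $O(\gamma^{-1/4})$.

Return to \eqref{eq:model}, and let $k=\lfloor(2+\Lambda)/\delta\rfloor\ge\Lambda/\delta$. Applying (F2) to the vectors $x_j/\sqrt{k\delta}$ gives the partition in part 2. Under \eqref{eq:cond}, $\delta\log(1/\delta)$ is small as well, so $1/(8\delta)\ge C_3\log(k+1)$. For priors on $\{\pm1\}$, the substitution $\theta=2\sigma-1$ gives a binary model with columns $x_j/\sqrt\delta$ and variance $1/(4\delta)$. Part 3 is then \eqref{eq:response}.

For general priors, draw $\theta,\theta'$ independently from $\nu$, and write
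\[
\theta_j=m_j+\xi_ja_j,\qquad\theta_j'=m_j-\xi_ja_j,\qquad a_j\in[0,1],\quad\xi_j\in\{\pm1\},
\]
with $\xi_j$ a fair sign if $a_j=0$. Under the product of the priors, $\xi$ is uniform and independent of $(m,a)$. So under $\nu\otimes\nu$, the law of $\xi$ given $(m,a)$ is proportional to $\exp(-\|\sum_j\xi_ja_jx_j\|^2)$. With $\xi=2\sigma-1$, this is a binary model with columns $a_jx_j/\sqrt\delta$, the same blocks, and variance $1/(8\delta)$.

This conditional law is invariant under $\xi\mapsto-\xi$. Hence $g_b=f_b(\theta_b)-f_b(\theta_b')$ has conditional mean zero. By (i) and \eqref{eq:binary},
\[
2\Var\Big(\sum_bf_b\Big)=\E\Big(\sum_bg_b\Big)^2\le(1+\eta)\sum_b\E g_b^2=2(1+\eta)\sum_b\Var f_b .
\]
This proves part 2. Given $(m,a)$, the difference $f_j(\theta_j)-f_j(\theta_j')$ is a multiple of $\xi_j$. The same calculation with (iii) therefore proves part 1.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

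We apply the local-to-global recursion of \cite{AL20,ALO20} to the blocks of Theorem~\ref{thm:cov}. Let $k$ be their number. Let $V_m$ be the expected conditional variance of $f$ when a uniformly random set of $m$ blocks is hidden and all other blocks are given. Part 2 of Theorem~\ref{thm:cov} holds in each such conditional model. As in Lemma~\ref{lem:basic}(a), it gives $\sum_b\Var\E[f\mid\theta_b]\le(1+\eta)\Var f$ there. Hence $V_m-V_{m-1}\le(1+\eta)V_m/m$. Since $\eta\le1/2$,
\begin{equation}\label{eq:ltg}
V_1\ge V_k\prod_{m=2}^k\Big(1-\frac{1+\eta}m\Big)=\frac{V_k}k\prod_{m=1}^{k-1}\Big(1-\frac\eta m\Big)\ge\frac{V_k}k\,(ek)^{-2\eta}.
\end{equation}
Here $V_k=\Var f$. Lemma~\ref{lem:weak}, applied within each block, gives
\[
kV_1\le(1-4\delta)^{-1}\sum_j\E\Var(f\mid\theta_{-j}).
\]
Finally, $k\le(2+\Lambda)/\delta$, and $(e/\delta)^{2\eta}/(1-4\delta)\le2$ when $c$ is small. This proves the theorem.

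\subsection{Proof of Theorem~\ref{thm:mix}}

Following the entropic independence argument of \cite{AJKPV22}, we first show that every law $\rho$ satisfies
\begin{equation}\label{eq:subadd}
\sum_j\KL(\rho_j\|\nu_j)\le(1+\eta)\KL(\rho\|\nu),
\end{equation}
where $\rho_j,\nu_j$ are the marginals. We may assume that $\rho\ll\nu$. Partition each coordinate into finitely many cells of positive prior mass, and replace both laws by the laws of their cells. By data processing and a supremum over partitions, it suffices to prove \eqref{eq:subadd} for these finite laws. Part 1 of Theorem~\ref{thm:cov} holds for all their tilts by functions of single coordinates, because such tilts only change the priors.

Describe the marginals by the vector $p$ of cell probabilities, omitting one cell per coordinate. Let $I(p)$ be the smallest value of $\KL(\rho\|\nu)$ among laws with marginals $p$. For interior $p$, the minimizer is a tilt of $\nu$, and $\nabla^2I(p)=\Sigma_p^{-1}$, where $\Sigma_p$ is the covariance of the cell indicators under that tilt. Let $\Sigma_p^0$ be its block diagonal part, with one block per coordinate. Theorem~\ref{thm:cov} gives $\Sigma_p\preceq(1+\eta)\Sigma_p^0$, and $(\Sigma_p^0)^{-1}$ is the Hessian of $\sum_j\KL(p_j\|\nu_j)$. Therefore
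\[
(1+\eta)I(p)-\sum_j\KL(p_j\|\nu_j)
\]
is convex. It vanishes together with its gradient at the marginals of $\nu$, so it is nonnegative. This proves \eqref{eq:subadd}, with boundary cases following by continuity.

Inequality \eqref{eq:subadd} also holds in all conditional models. By the chain rule, the recursion \eqref{eq:ltg} applies to conditional relative entropies, with single coordinates in place of blocks. It gives
\[
\KL(\rho\|\nu)\le(en)^{2\eta}\sum_j\E_\rho\KL\big(\rho(\cdot\mid\theta_{-j})\,\|\,\nu(\cdot\mid\theta_{-j})\big).
\]
Updating coordinate $j$ decreases $\KL(\rho\|\nu)$ by exactly the $j$th summand. Convexity of relative entropy now gives the stated contraction.

It remains to obtain a warm start, for which we use a coupon-collector phase as in \cite{Wang26}. After $\lceil n\log(2n/\eps)\rceil$ updates, every coordinate has been drawn, except with probability $\eps/2$. Condition on a sequence of indices for which this happens. Since $|x_j\cdot X\theta|\le\delta n$, each draw has density at most $e^{2\delta n}$ with respect to its prior, given the past. Applying this to the last draw of each coordinate, the current law has density at most $e^{2\delta n^2}$ with respect to $\prod_j\mu_j$. The density of $\nu$ is at least $e^{-\delta n^2/2}$, so the relative entropy is at most $3n^2$. A further $\lceil n(en)^{2\eta}\log(6n^2/\eps^2)\rceil$ updates reduce it to $\eps^2/2$. Pinsker's inequality finishes the proof.

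\subsection{Proof of Corollary~\ref{cor:pos}}

Let $(\theta,z)$ have law proportional to $\nu(d\theta)\exp(z\cdot A^{1/2}\theta-\|z\|^2/2)\,dz$. The marginal of $\theta$ is the target. Given $z$, it has the form \eqref{eq:model} with the same $X$, so $\Cov(\theta\mid z)\preceq(1+\eta)I$ by Theorem~\ref{thm:cov}. Lemma~\ref{lem:channel} and Theorem~\ref{thm:gap} give
\[
(1-a)\Var f\le\E\Var(f\mid z)\le2(2+\Lambda)^{2\eta}\sum_j\E\Var(f\mid\theta_{-j},z).
\]
Dropping $z$ from the conditioning only increases the right-hand side.

\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from maximum cut. There is a universal $\eps_1>0$ such that, on cubic graphs with $m$ vertices, it is NP-hard to find a cut within $\eps_1m$ edges of the optimum \cite{AK00}. Set
\[
1/\alpha=\lfloor(\log\Lambda)/(4\pi^2)\rfloor,\qquad\rho=e^{-\pi^2/(2\alpha)} .
\]
For large $C'$, the number $\rho$ is small, $\rho^{-8}\le\Lambda$ and $2\alpha\le\delta$. Let $M$ and $L$ be the smallest odd integers exceeding $\rho^{-2}$ and $\rho^{-3}$, respectively. Put $N=M^2$ and $\kappa=\lceil N\rho^{3/2}\rceil$.

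Given a cubic graph, assign to each vertex $v$ a group of $M$ \emph{main} spins with average $s_v$. Assign to it also $N$ groups of $L$ \emph{auxiliary} spins, with sums $T_{v,1},\ldots,T_{v,N}$. Define $X^\top X$ by
\[
\frac12\|X\theta\|^2=\frac\alpha2\sum_v\sum_{i=1}^N(T_{v,i}-s_v)^2+\kappa\sum_{\text{edges }uv}(s_u+s_v)^2 .
\]
Its diagonal entries are $\alpha$ and $\alpha+6\kappa/N\le2\alpha$. Each row has at most $NL+4M$ nonzero entries, so $\|X\|^2\le2\alpha(NL+4M)\le\rho^{-8}$. Thus \eqref{eq:params} holds, and $n=m(M+NL)$.

We sum out the auxiliary spins. Let $T$ be a sum of $L$ fair signs. The ratios of consecutive binomial coefficients give $1-t^2/L\le\Pr(T=t)/\Pr(T=1)\le1$ for all odd $t$. Hence, for $|s|\le1$, Poisson summation yields
\begin{align*}
\frac{\E e^{-\alpha(T-s)^2/2}}{\Pr(T=1)}
&=\sum_{t\text{ odd}}e^{-\alpha(t-s)^2/2}+O(\alpha^{-3/2}/L)\\
&=\sqrt{\frac\pi{2\alpha}}\Big(1+2\sum_{l\ge1}(-1)^l\rho^{l^2}\cos(\pi ls)+O(\rho^2)\Big).
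\end{align*}
Up to a common factor, a configuration of the main spins therefore has weight $\exp(-H(s)+O(mN\rho^2))$, where
\[
H(s)=2N\rho\sum_v(1+\cos\pi s_v)+\kappa\sum_{uv}(s_u+s_v)^2 .
\]
Let $t_v$ be the sign of $s_v$, let $d_v=1-|s_v|$, and let $\unc(t)$ count the edges not cut by $t$. Then $H(t)=4\kappa\unc(t)$. We have $1+\cos\pi s_v\ge2d_v^2$ and $(s_u+s_v)^2\ge(t_u+t_v)^2-4(d_u+d_v)$. Consequently,
\[
H(s)\ge4\kappa\unc(t)+\sum_v(4N\rho\,d_v^2-12\kappa\,d_v)\ge4\kappa\unc(t)-O(mN\rho^2).
\]
There are $2^{mM}$ configurations of the main spins, and $M\le N\rho^2$. Compare their weights with that of a configuration encoding an optimal cut. For any fixed $\eps_2>0$ and sufficiently large $C'$,
\begin{equation}\label{eq:cut}
\nu\big(\unc(t)\ge\min\unc+\eps_2m\big)\le\exp\big(-4\kappa\eps_2m+O(mN\rho^2)\big)\le e^{-m}.
\end{equation}
With $\eps_2=\eps_1$, a sampler as in part 1 solves the NP-hard approximation problem with probability at least $2/3$. Then ${\rm NP}\subseteq{\rm BPP}$, and hence ${\rm NP}={\rm RP}$.

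For part 2, take bipartite cubic expanders, in which every set of $m/2$ vertices has at least $\eps_2m$ boundary edges for a universal $\eps_2>0$. Let $B$ be the set of vertices on which $t$ differs from a fixed proper two-coloring. Then $\unc(t)$ is the number of boundary edges of $B$, so $\nu(|B|=m/2)\le e^{-m}$ by \eqref{eq:cut}. By the symmetry $\theta\mapsto-\theta$, the events $|B|<m/2$ and $|B|>m/2$ are equally likely, and one update changes $|B|$ by at most one. Started from $\nu$ conditioned on the first event, the chain leaves that event within $r$ updates with probability at most $3re^{-m}$. Therefore $t_{\rm mix}(1/4)\ge e^m/12=e^{\Omega(n)}$.

\end{document}
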